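# A Short Proof of the Analytical Form of Conformal Safety Regions for Scalable Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conformal safety region collects the inputs for which a binary conformal predictor returns only the safe label. Carlevaro, Alamo, Dabbene and Mongelli showed that, for a scalable classifier, this region contains a sublevel set of the classifier predictor, and they stated a condition for the two sets to coincide. We compute the region exactly from one observation: of the two inequalities that define it, one always implies the other. This gives their inclusion and a necessary and sufficient condition for equality. It also shows that their equality clause is false as printed, because of a reversed sign. Equality is guaranteed when the conformal quantile is nonnegative, and it can fail when the quantile is negative.

## 1 Introduction

### 1.1 Context

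Conformal prediction (CP) [1] turns a trained model into a set-valued predictor with a prescribed error probability. When the two labels mean "safe" and "unsafe", the inputs that receive only the safe label are of particular interest. Carlevaro, Alamo, Dabbene and Mongelli [2] call this set the *conformal safety region* (CSR), $\Sigma_\varepsilon$, and study it for the scalable classifiers of [3]. Their main theorem [2, Section 3.3] compares it with the set $\mathcal S_\varepsilon$ that the classifier declares safe at scale $|s_\varepsilon|$, where $s_\varepsilon$ is the conformal quantile. The theorem asserts that

$$
\text{i) }\ \mathcal S_\varepsilon\subseteq\Sigma_\varepsilon,
\qquad\qquad
\text{ii) }\ \mathcal S_\varepsilon=\Sigma_\varepsilon\ \text{ if }\ s_\varepsilon\le 0. \tag{1}
$$

The proof splits $\Sigma_\varepsilon$ into two pieces and treats them through two propositions and a corollary. The statement is repeated in [4, Section 3.2], in an application to robot navigation. We know of no other proof and no earlier correction. Our comments on [2] refer to its arXiv version.

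The ideas used below have close precedents. Gupta, Kuchibhotla and Ramdas [5] develop the correspondence between scores and nested families of sets. Singleton predictions in binary CP are studied as a reject option in [6], and the partition of the inputs by their prediction sets is studied in [7, Appendix E]. It is also known that, for the score "one minus the estimated class probability", a given threshold rules out either empty predictions or two-label predictions (see, e.g., [8, Section 3.2]). The redundancy in our proof is a form of this dichotomy, which we verify directly.

### 1.2 Contribution

We obtain an exact formula for $\Sigma_\varepsilon$ (Theorem 1), with no decomposition of the region and no auxiliary propositions. Claim i) follows in full generality.

Claim ii) cannot be proved as printed, since Example 1 refutes it. We prove it with the corrected condition $s_\varepsilon\ge0$, and we determine exactly when equality holds for $s_\varepsilon<0$. No hypothesis is added to those of [2].

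Section 2 fixes the setting. Section 3 contains the proof, the counterexample and the resulting error bound. Section 4 applies the formula to three standard classifiers.

## 2 Background: Scalable Classifiers and Conformal Sets

### 2.1 Scalable Classifiers

Let $\mathcal X\subseteq\mathbb R^d$, and let the labels be $+1$ (safe) and $-1$ (unsafe). Fix a predictor $f_\theta:\mathcal X\times\mathbb R\to\mathbb R$, where $\theta$ denotes its hyperparameters. At scale $\rho$, the classifier outputs $+1$ exactly on

$$
\mathcal S(\rho)=\{x\in\mathcal X: f_\theta(x,\rho)<0\}.
$$

As in [2], we work under the following condition from [3].

**Assumption 1 (Scalability).** For each $x\in\mathcal X$, the map $f_\theta(x,\cdot)$ is continuous and strictly increasing, with a negative limit at $-\infty$ and a positive limit at $+\infty$. These limits may be infinite.

By the intermediate value theorem, $f_\theta(x,\cdot)$ has a zero $\bar\rho(x)$. Being strictly increasing, it is negative to the left of this zero and positive to the right.

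### 2.2 Conformal Sets

Take a score function $s:\mathcal X\times\{-1,+1\}\to\mathbb R$, a calibration set $\mathcal Z_c=\{(x_i,y_i)\}_{i=1}^{n_c}$ and an error level $\varepsilon\in(0,1)$. Put

$$
k=\lceil (n_c+1)(1-\varepsilon)\rceil ,
$$

and let $s_\varepsilon$ be the $k$-th smallest of the scores $s(x_i,y_i)$. The conformal set at $x$ is

$$
C_\varepsilon(x)=\{\hat y\in\{-1,+1\}: s(x,\hat y)\le s_\varepsilon\}.
$$

This definition requires $k\le n_c$, which is understood from now on. If $k=n_c+1$, the usual convention $s_\varepsilon=+\infty$, with $f_\theta(x,+\infty)$ read as a limit, makes both regions below empty.

## 3 Conformal Safety Regions and Their Analytical Form

### 3.1 Score Function and Safety Regions

Both definitions are due to [2].

**Definition 1 (Score Function).** The score of a scalable classifier is $s(x,\hat y)=-\hat y\,\bar\rho(x)$.

**Definition 2 (Conformal Safety Region).** The CSR of level $\varepsilon$ is the set on which $C_\varepsilon(x)=\{+1\}$, namely

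$$
\Sigma_\varepsilon=\{x\in\mathcal X: s(x,+1)\le s_\varepsilon,\ \ s(x,-1)>s_\varepsilon\}.
$$

### 3.2 Exact Form of Conformal Safety Regions

**Theorem 1 (Exact Representation of the Conformal Safety Region).** *Let Assumption 1 hold and let $s$ be the score of Definition 1. For any calibration set, put $\rho_\varepsilon=|s_\varepsilon|$ and $\mathcal S_\varepsilon=\mathcal S(\rho_\varepsilon)$. Then*

$$
\Sigma_\varepsilon=
\begin{cases}
\{x\in\mathcal X: f_\theta(x,\rho_\varepsilon)<0\} & \text{if } s_\varepsilon\ge0,\\[2pt]
\{x\in\mathcal X: f_\theta(x,\rho_\varepsilon)\le0\} & \text{if } s_\varepsilon<0.
\end{cases} \tag{2}
$$

*In particular:*

*i) $\mathcal S_\varepsilon\subseteq\Sigma_\varepsilon$.*

*ii) $\mathcal S_\varepsilon=\Sigma_\varepsilon$ if and only if $s_\varepsilon\ge0$ or $f_\theta(\cdot,\rho_\varepsilon)$ has no zero in $\mathcal X$.*

*Proof.* The conditions defining $\Sigma_\varepsilon$ are $-s_\varepsilon\le\bar\rho(x)$ and $s_\varepsilon<\bar\rho(x)$, that is,

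$$
f_\theta(x,-s_\varepsilon)\le0
\qquad\text{and}\qquad
f_\theta(x,s_\varepsilon)<0. \tag{3}
$$

Since $f_\theta(x,\cdot)$ is strictly increasing, the second implies the first when $s_\varepsilon\ge0$, and the first implies the second when $s_\varepsilon<0$. Dropping the implied condition gives (2). ∎

The passage between $\bar\rho(x)$ and the sign of $f_\theta$ also opens the argument of [2]. The rest of that argument identifies one piece of $\Sigma_\varepsilon$ with $\mathcal S_\varepsilon$, studies when the other piece is empty, and recombines the two. Here these steps are replaced by the deletion of one inequality. The probabilistic hypotheses listed in the theorem of [2] are not needed.

The next example shows that the sign in (1) has to be changed.

**Example 1.** Let $\mathcal X=\mathbb R$ and $f_\theta(x,\rho)=\rho-x$, so that Assumption 1 holds and $\bar\rho(x)=x$. Draw the samples independently, each equal to $(1,+1)$ or $(-1,-1)$ with probability $1/2$. Every calibration score is $-1$, so $s_\varepsilon=-1$ for every $\varepsilon\in[1/(n_c+1),1)$. Directly from the definitions,

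$$
\mathcal S_\varepsilon=\{x:1-x<0\}=(1,\infty),
\qquad
\Sigma_\varepsilon=\{x:-x\le-1,\ x>-1\}=[1,\infty).
$$

All hypotheses of [2] hold and $s_\varepsilon\le0$, yet the sets differ. Their probabilities are $0$ and $1/2$, respectively. No other scale restores equality, because every $\mathcal S(\rho)$ is an open half-line.

**Remark 1 (On the Origin of the Reversed Sign).** The piece $\Sigma_\varepsilon^b$ in [2] is defined by $s(x,+1)=s_\varepsilon$ and $s(x,-1)>s_\varepsilon$. The proof of the second proposition of [2, Section 3.3] starts instead from $s(x,-1)<s_\varepsilon$. With the inequality restored, that proof also gives equality for $s_\varepsilon\ge0$.

**Remark 2 (On Valid Readings of the Printed Statement).** Statement (1) becomes true after either of two changes.

*(a) Equality up to a null set.* By (2), $\Sigma_\varepsilon\setminus\mathcal S_\varepsilon\subseteq\{x:\bar\rho(x)=\rho_\varepsilon\}$. For each fixed calibration set, this difference has probability zero under any law of $x$ for which $\bar\rho(x)$ has no atoms.

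*(b) The opposite convention for ties.* Suppose that $C_\varepsilon(x)$ is defined by $s(x,\hat y)<s_\varepsilon$, and that the CSR is still the set where $C_\varepsilon(x)=\{+1\}$. Then (3) becomes $f_\theta(x,-s_\varepsilon)<0$ and $f_\theta(x,s_\varepsilon)\le0$. For $s_\varepsilon\le0$ the first condition implies the second, so the CSR is $\mathcal S_\varepsilon$. For $s_\varepsilon>0$ the second implies the first, so the CSR is $\{x:f_\theta(x,\rho_\varepsilon)\le0\}\supseteq\mathcal S_\varepsilon$. Both claims in (1) then hold as written.

### 3.3 Error Coverage

The correction does not affect the error bound of [2]. For completeness we include it, combining the reduction in [2] with the standard rank argument of CP [1].

**Theorem 2 (Error Coverage).** *In the setting of Theorem 1, suppose that $\bar\rho$ is measurable and that the calibration samples and a test sample $(x,y)$ are jointly exchangeable. Then, with probability taken over all $n_c+1$ samples,*

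$$
\Pr\{y=-1\text{ and }x\in\mathcal S_\varepsilon\}
\le
\Pr\{y=-1\text{ and }x\in\Sigma_\varepsilon\}
\le\varepsilon .
$$

*Proof.* The first inequality follows from Theorem 1 i). Call a sample *high* if its score strictly exceeds at least $k$ of the $n_c+1$ scores. If $y=-1$ and $x\in\Sigma_\varepsilon$, then $s(x,y)>s_\varepsilon$, so the test sample is high.

In a nondecreasing ordering by score, none of the first $k$ samples is high. Hence at most $n_c+1-k\le\varepsilon(n_c+1)$ samples are high. By exchangeability, all samples have the same probability of being high, and this probability is therefore at most $\varepsilon$. ∎

## 4 An Application: SVM, SVDD and Logistic Regression

The three predictors considered in [2] have the form $f_\theta(x,\rho)=g(h(x)+\rho)$, where $g$ is continuous and strictly increasing and $g(0)=0$. With feature map $\varphi$ and trained parameters $w,b,R$, they are as follows.

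| Classifier | $h(x)$ | $g(t)$ |
|---|---|---|
| Support vector machine (SVM) | $w^\top\varphi(x)-b$ | $t$ |
| Support vector data description (SVDD) | $\lVert\varphi(x)-w\rVert^2-R^2$ | $t$ |
| Logistic regression | $w^\top\varphi(x)-b$ | $\frac12-\frac1{1+e^t}$ |

In each case $\bar\rho=-h$, and (2) reads

$$
\Sigma_\varepsilon=
\begin{cases}
\{x:h(x)<-s_\varepsilon\} & \text{if } s_\varepsilon\ge0,\\[2pt]
\{x:h(x)\le s_\varepsilon\} & \text{if } s_\varepsilon<0.
\end{cases}
$$

The calibration scores are $y_ih(x_i)$. The second case therefore occurs exactly when at least $k$ calibration samples lie strictly on the correct side of the original boundary $h=0$, as is to be expected of an accurate classifier. For a linear SVM on $\mathcal X=\mathbb R^d$ with $w\ne0$, the two regions then always differ, by the hyperplane $w^\top x-b=s_\varepsilon$.

## 5 Conclusions

The conformal safety region of a scalable classifier is described by a single inequality at scale $|s_\varepsilon|$. The inequality is strict when $s_\varepsilon\ge0$ and non-strict when $s_\varepsilon<0$. This proves the inclusion of [2], replaces its equality clause by a correct and exact criterion, and leaves its error guarantee intact.
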